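# Fine-Tuning Without the Offline Data: The Price of a Checkpoint in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of offline-to-online reinforcement learning (RL) lets the online learner consult the entire offline dataset. In practice, the learner often inherits only a pre-trained checkpoint. We determine what this costs in linear MDPs, up to logarithms and factors polynomial in the dimension $d$ and horizon $H$.

Let $\tau$ be the offline-to-online complexity of Wagenmaker and Pacchiano, which measures the online episodes needed to find an $\epsilon$-optimal policy when the data is kept. We construct a checkpoint of $\widetilde O(d^2H)$ bits from which a verifiable learner needs $\sqrt\tau/\epsilon$ episodes. This is the geometric mean of $\tau$ and the $1/\epsilon^2$ cost of learning from scratch, and it is optimal: in the worst case, checkpoint bits and online episodes must add up to $\sqrt\tau/\epsilon$. A replay buffer of that size restores the cost $\tau$, whereas a checkpoint of $o(d^2)$ bits can leave the cost at $1/\epsilon^2$.

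## 1 Introduction

Logged data can greatly reduce the interaction an RL agent needs. Wagenmaker and Pacchiano (2023) formalized this in their FineTuneRL setting, where offline data is free and online episodes are counted. For linear MDPs, they bounded the cost by the number of episodes needed to complete the data's coverage of the good policies. We call this number $\tau$.

Their setting is motivated by the fine-tuning of pre-trained models. Their algorithm, however, refits every estimate on the whole dataset, and whoever fine-tunes a pre-trained model usually receives only its parameters. For a linear bandit this makes no difference to a least-squares learner, since the estimate and its covariance matrix summarize the data. In an MDP, each online discovery changes the value function, and with it the regression target of every logged transition at the preceding step. Without the transitions, those targets cannot be recomputed.

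Whether the data should be kept is debated in the empirical literature (Ball et al., 2023; Zhou et al., 2024; Islam et al., 2026). We study the underlying statistical question: *if pre-training may pass only $B$ bits to fine-tuning, what should they encode, and how much of the value of the data survives?*

### 1.1 Summary of Contributions

In the worst case over problems of complexity $\tau$, there are three regimes.

| Checkpoint size | Online episodes | When $\tau=\epsilon^{-a}$ |
|---|---|---|
| $B\ll d^2$ | $1/\epsilon^2$ | $\epsilon^{-2}$ |
| $d^2\ll B\ll\sqrt\tau/\epsilon$ | $\sqrt\tau/\epsilon$ | $\epsilon^{-1-a/2}$ |
| $B\gg\sqrt\tau/\epsilon$ | $\tau$ | $\epsilon^{-a}$ |

The threshold $d^2$ is tight up to a factor $H$ and logarithms. The other entries are tight up to $\mathrm{poly}(d,H)$ and logarithms, which in the last row include the bits needed to name a state.

1. We prove that $B$ bits and $T$ episodes must satisfy $B+T\gtrsim\sqrt\tau/\epsilon$ (Theorem 1).
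2. We attain $T\lesssim\sqrt\tau/\epsilon$ on every linear MDP with $\widetilde O(d^2H)$ bits (Theorem 2). The learner does not know $\tau$, certifies its output, and needs no reachability assumption. We show that $\Omega(d^2)$ bits are necessary for this (Theorem 3).
3. We show that storing about $\sqrt\tau/\epsilon$ states recovers the cost $\tau$ (Theorem 4). We also exhibit a dataset that makes fine-tuning almost free, yet loses nearly all its value under any substantial compression (Proposition 5).

The compact checkpoint consists of small ensembles of $Q$-functions, together with a linear model of the feature dynamics under each ensemble's greedy policy.

Sections 2 and 3 give background, and Sections 4 and 5 state the results. Section 6 describes the algorithm. Proofs are in the appendices.

## 2 Related Work

**Hybrid RL.** Guarantees for combining offline and online data are given by Song et al. (2023), Wagenmaker and Pacchiano (2023), Li et al. (2023), Tan et al. (2024) and Huang et al. (2025). These learners have access to the dataset.

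**Fine-tuning without the data.** Zhou et al. (2024) and Islam et al. (2026) study this problem empirically, and Lee et al. (2022) fine-tune from $Q$-ensembles. Xie et al. (2021b) analyze learning from a reference policy. The closest theoretical work is by Li and Zhang (2026). They show that a given, uniformly accurate $Q$-function need not improve the minimax online rate, and obtain improvements when its errors satisfy a separation condition. We optimize over all summaries of a given size and assume no such condition.

**Sketching and communication.** Ziomek et al. (2022) study communication in distributed offline RL, without an online phase. Li, Wang and Woodruff (2021) prove that sketching $x\mapsto\|Ax\|_1$ takes $\widetilde\Omega(d/\epsilon^2)$ bits. Theorem 1 borrows their idea of hiding bits in Fourier coefficients on the hypercube, along with the usual argument for the index problem (Kremer et al., 1999).

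**Algorithmic tools.** Our algorithm draws on several earlier ideas:

- pessimistic version spaces (Xie et al., 2021a; Zanette et al., 2021);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- policy-specific feature dynamics (Barreto et al., 2017; Wagenmaker and Jamieson, 2022);
- variance reduction around a reference (Sidford et al., 2018; Zhang et al., 2020);
- optimistic elimination (Jiang et al., 2017; Du et al., 2021).

The new ingredient is Lemma B.2. It produces, before any interaction, a reference policy that works for whichever value function the online phase later reveals.

## 3 Preliminaries

**Notation.** We write $\|x\|_A^2=x^\top Ax$, $a\vee b=\max\{a,b\}$ and $(a)_+=a\vee0$. The letters $C,c$ denote positive absolute constants.

**Markov decision processes.** We consider episodic MDPs with horizon $H$, a fixed initial state $s_1$ and rewards in $[0,1]$. The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large. Policies are randomized and Markov. We identify a mixture of policies with a Markov policy that has the same state-action marginals. The value of $\pi$ is $V^\pi$, an optimal policy $\pi^\star$ has value $V^\star$, and $\Delta_\pi=V^\star-V^\pi$. Fix $\epsilon,\delta\in(0,1)$.

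### 3.1 Linear MDPs

**Definition 3.1** (Jin et al., 2020). An MDP is linear with known features $\phi(s,a)\in\mathbb R^d$ if its mean rewards are $\langle\phi(s,a),\theta_h\rangle$ and its transitions are $\langle\phi(s,a),\mu_h(\cdot)\rangle$. We require $\|\phi(s,a)\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_s|\mu_h(s)|\|_2\le\sqrt d$.

Let $\phi_{\pi,h}=\mathbb E_\pi\phi(s_h,a_h)$. Let $\Omega_h$ be the compact convex set of matrices $\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$, as $\pi$ varies.

### 3.2 Offline Data and Checkpoints

**Assumption 1.** The offline data is a sequence of $n$ transitions $(h,s,a,r,s')$. Given the earlier transitions and the current $(h,s,a)$, the pair $(r,s')$ has the law prescribed by the MDP.

This is the assumption of Wagenmaker and Pacchiano (2023), and it allows adaptive logging. Let $A_h=I+\sum\phi\phi^\top$, summed over the offline transitions at step $h$.

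**Definition 3.2** (Offline-to-online complexity). For a threshold $\beta$, let $T^h_{\mathsf{o2o}}$ be the least $T\ge0$ for which some $\Sigma_h\in\Omega_h$ satisfies
$$\|\phi_{\pi,h}\|^2_{(T\Sigma_h+A_h)^{-1}}\le(\Delta_\pi\vee\epsilon)^2/\beta\quad\text{for all }\pi.\tag{3.1}$$
Set $\tau=1+\max_hT^h_{\mathsf{o2o}}$.

This is their quantity, with a ridge term added and with all policies in place of their softmax cover. Our upper bounds use
$$\ell=\log\frac{e\,dH(n+1)\log(e/\delta)}{\epsilon},\quad \iota=\lceil C_0(d\ell+\log(1/\delta))\rceil,\quad\rho=H\sqrt\iota,\quad\beta=(48H\rho)^2,$$
where $C_0$ is a large absolute constant. Thus $\beta=\widetilde O(H^4(d+\log(1/\delta)))$, which is no larger than their threshold, up to logarithms.

We also measure how well the offline data alone covers the good policies:
$$u(\pi)=2\rho\sum_h\|\phi_{\pi,h}\|_{A_h^{-1}},\qquad R=1+\max_\pi\frac{u(\pi)}{\epsilon+\Delta_\pi}.$$
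Lemma A.1 shows that $R\le2\sqrt\tau$.

**Problem Definition (Fine-tuning from a checkpoint).** A *scheme* has two parts, both of which know $\phi,\epsilon,\delta$ and $n$. The pre-trainer maps the offline data to a string of $B$ bits. The fine-tuner receives only this string, interacts with the MDP, and returns a policy. The goal is an $\epsilon$-optimal policy after few online episodes. Computation is unrestricted.

## 4 Main Results

We begin with the lower bound. In our lower bounds, $\lambda=\lceil\log_2(1/\epsilon)\rceil$ and the threshold $\beta\ge1$ is arbitrary. The data consists of any number $n_0\ge C(\beta+d\log d)/\epsilon^2$ of independent episodes of one fixed logging policy. A scheme *solves* a family of MDPs if, on every member, it returns an $\epsilon$-optimal policy with probability at least $4/5$.

**Theorem 1.** *Let $\epsilon\le c$, $d\ge C\lambda$ and $C\beta\lambda^9\le\bar\tau\le\beta/\epsilon^2$. There is a family of $d$-dimensional linear MDPs with common features, $H=3$ and $\log|\mathcal S|=O(\log(d/\epsilon))$ such that:*

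- *on every member, $\tau\le\bar\tau$ with probability at least $0.99$;*
- *every scheme that solves the family with $B$ bits and at most $T$ episodes has*
$$B+T\ \ge\ \frac{c\,d}{\lambda^8\sqrt\beta}\cdot\frac{\sqrt{\bar\tau}}{\epsilon}.$$

For $\beta=\widetilde O(d)$ the bound is $\widetilde\Omega(\sqrt{d\bar\tau}/\epsilon)$. It applies even to schemes that know the family and need not verify their output.

### 4.1 Fine-Tuning from a Compact Checkpoint

Our main result matches this bound with a checkpoint whose size is only polylogarithmic in $n$ and $1/\epsilon$.

**Theorem 2.** *There is a scheme with $B=O(d^2H\ell^2)$ that has the following guarantee on every linear MDP under Assumption 1. With probability at least $1-\delta$, the fine-tuner stops and returns an $\epsilon$-optimal policy after at most*
$$C\,dH^6\iota^4\Big(\tau+\frac R\epsilon\Big)\ \le\ \mathrm{poly}(d,H,\iota)\cdot\frac{\sqrt\tau}{\epsilon}$$
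*episodes. Neither part of the scheme is given $\tau$ or $R$.*

The stopping rule is valid whatever the coverage of the data, so the scheme is verifiable in the sense of Wagenmaker and Pacchiano (2023).

**Remark 4.1** (The price of discarding the data). Up to polynomial factors, this price is the additive term $R/\epsilon$. It is negligible when $R\le\epsilon\tau$.

**Remark 4.2** (Comparison with FTPedel). The FTPedel algorithm of Wagenmaker and Pacchiano keeps the data and has a sharper dependence on $d$ and $H$ in its leading term. It also assumes full-rank covariates and pays an additive $\epsilon^{-8/5}$. For $\tau\ll\epsilon^{-6/5}$, Theorem 2 has the better dependence on $\epsilon$, even though it discards the data.

### 4.2 A Single Value Function Is Not Enough

A linear $Q$-function, or its greedy policy, has $dH$ parameters. In general, no summary of that size improves on the rate $1/\epsilon^2$.

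**Theorem 3.** *Let $\epsilon\le1/80$ and $d\ge16$. There is a family of $d$-dimensional linear MDPs with common features and $H=3$ such that, on every member, $\tau\le C\beta d^2$ with probability at least $0.99$. Every scheme that solves it with $B\le cd^2$ bits needs $T\ge cd/\epsilon^2$ episodes.*

On this family, Theorem 2 uses $\widetilde O(d^2)$ bits and $\widetilde O(\mathrm{poly}(d)/\epsilon)$ episodes.

## 5 The Cost of Lossless Fine-Tuning

By Theorem 1, a checkpoint that improves on the geometric mean must have size about $\sqrt\tau/\epsilon$. That size is already enough to bring the online cost all the way down to $\tau$.

**Theorem 4.** *For every integer $\bar\tau\ge1$ there is a scheme that stores $O(d^2H\ell^2)$ bits and $O(d^5H^4\iota\sqrt{\bar\tau}/\epsilon)$ states, and uses $O(dH^6\iota^4\bar\tau)$ online episodes. On every linear MDP under Assumption 1, the probability that $\tau\le\bar\tau$ and the output is not $\epsilon$-optimal is at most $\delta$.*

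This scheme is built for a given budget $\bar\tau$, and it does not certify its output.

A dataset can be far more useful than $\tau$ indicates. It may then be impossible to compress at all.

**Proposition 5.** *Let $\epsilon\le c$ and $d\ge C\lambda$. There is a family of linear MDPs with $H=3$, and a logged dataset of $\widetilde O(d/\epsilon^2)$ bits, such that:*

- *with the dataset, $O(\log(1/\epsilon))$ episodes solve the family;*
- *with no data, $\widetilde O(d/\epsilon^2)$ episodes solve it;*
- *every scheme that solves it has $B+T\ge cd/(\lambda^7\epsilon^2)$.*

Up to logarithms, the checkpoint must be as large as the dataset, or else pre-training saves nothing.

## 6 Algorithm Description

For $w\in\mathbb R^d$, let
$$Q_w(s,a)=\langle\phi(s,a),w\rangle,\quad V_w(s)=\max_aQ_w(s,a),\quad\mathrm{gap}_w(s,a)=V_w(s)-Q_w(s,a).$$
Greedy policies break ties in a fixed order. Let
$$W=\{w:\|w\|_2\le2H\sqrt d,\ \ 0\le Q_w\le H\text{ everywhere}\}.$$
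For a sequence $w\in W^H$, put $w_{H+1}=0$ and $v(w)=V_{w_1}(s_1)$.

For $f:\mathcal S\to[0,H]$, write $\mu_hf=\sum_s\mu_h(s)f(s)$, which lies in $W$. The Bellman backup is $\mathcal T_hf=\theta_h+\mu_hf$, and its offline ridge estimate is $\widehat{\mathcal T}_hf=A_h^{-1}\sum\phi\cdot(r+f(s'))$. The parameters $w^\star$ of the optimal $Q$-function lie in $W^H$.

**The idea.** For any reference policy $\bar\pi$,
$$\mathcal T_hV_w=\mathcal T_h\big[Q_w(\cdot,\bar\pi(\cdot))\big]+\mu_h\big[\mathrm{gap}_w(\cdot,\bar\pi(\cdot))\big].\tag{6.1}$$
The first term is affine in $w$, so $d^2+d$ numbers record its offline estimate for all $w$. The second term must be estimated online. It is the mean of a *nonnegative* function. If that mean is about $R\epsilon$, then so is the variance, and $R/\epsilon$ episodes give accuracy $\epsilon$.

The difficulty is that $\bar\pi$ must be chosen before $w^\star$ is known. It must also act well on the states reached by *every* good policy. We choose $d$ value functions that span the plausible ones, and act greedily with respect to their sum.

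**Algorithm 1 (Pre-training).**

1. Form the version space
$$\mathcal V=\{w\in W^H:\|w_h-\widehat{\mathcal T}_hV_{w_{h+1}}\|_{A_h}\le\rho\text{ for all }h\}.$$
Let $\underline v$ be $\min_{\mathcal V}v$, rounded down to a multiple of $\epsilon$. For $0\le j\le J=\lceil\log_2(H/\epsilon)\rceil$, set $v_j=\underline v+2^j\epsilon$ and $\mathcal V_j=\{w\in\mathcal V:v(w)\le v_j\}$.
2. For each $(j,h)$, choose a barycentric spanner $b_1,\dots,b_d$ of $\{w_h:w\in\mathcal V_j\}$. These are elements of the set, possibly repeated, such that every element equals $\sum_ic_ib_i$ with $|c_i|\le1$. Every nonempty compact subset of $\mathbb R^d$ has one (Awerbuch and Kleinberg, 2008).
3. Round each $b_i$ to $\tilde b_i$ on the grid of mesh $\epsilon/(6d^2)$. Let $\bar\pi^j_h$ be greedy for $\sum_i\tilde b_i$. Let $P^j_h$ be the set of points of $W$ within distance $\epsilon/6$ of $\{\sum_ic_i\tilde b_i:|c_i|\le1\}$. It contains $w_h$ for all $w\in\mathcal V_j$.
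4. Taking $\bar\pi^j_{H+1}$ greedy for $0$, define
$$L^j_h(w)=\mathcal T_h[Q_w(\cdot,\bar\pi^j_{h+1}(\cdot))],\qquad g^j_{h,w}(s)=\mathrm{gap}_w(s,\bar\pi^j_h(s)).$$
Let $\widehat L^j_h$ be the affine map obtained by replacing $\mathcal T_h$ with $\widehat{\mathcal T}_h$.
5. Store $\underline v$, the rounded ensembles, and rounded matrices $\Lambda_h$ with $A_h\preceq\Lambda_h\preceq2A_h$. Store each $\widehat L^j_h$ with rounding error at most $1$ in $\Lambda_h$-norm on $W$.

This takes $O(d^2H\ell)$ numbers of $O(\ell)$ bits each.

The fine-tuner doubles a parameter $T$. It uses
$$N=10^6dH^4\iota^2T,\quad\eta=\sqrt{H\iota/N},\quad\zeta=\sqrt{\iota/(NT)},\quad T_{\max}=4d\beta/\epsilon^2.$$
A *batch* consists of $N$ episodes of one policy.

**Algorithm 2 (Fine-tuning).** For $T=1,2,4,\dots$ up to $T_{\max}$:

1. Run the exploration procedure of Appendix C. It collects data whose covariances $\Gamma_h=I+\sum\phi\phi^\top$ satisfy
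$$\mathbb E_\pi\|\phi(s_h,a_h)\|^2_{\Gamma_h^{-1}}\le1/T\quad\text{for all }\pi,h.\tag{6.2}$$
Let $\widetilde L^j_h$ be the ridge estimate of $L^j_h$ from this data.
2. A *candidate* is a triple $(j,w,y)$ with $w_h\in P^j_h$ and $y_h\in W$. We require $v(w)\ge v_{j-1}$ if $j\ge1$, and for all $h$,
$$\|w_h-y_h-\widehat L^j_h(w_{h+1})\|_{\Lambda_h}\le\rho,\qquad\|w_h-y_h-\widetilde L^j_h(w_{h+1})\|_{\Gamma_h}\le\rho.$$
The vector $y_h$ is a guess for the last term of (6.1).
3. Repeat at most $H\iota$ times:
   - Choose a surviving candidate maximizing $v(w)$, and collect a batch with the policy greedy for $w$. Let $\hat\phi_h$ be the batch mean of $\phi(s_h,a_h)$. For each candidate, let $\hat Y_h$ and $\hat X_h$ be the batch means of $Q_{y_h}(s_h,a_h)$ and $g^j_{h+1,w_{h+1}}(s_{h+1})$.
   - Return the policy just played if the chosen candidate satisfies
   $$\mathrm{cert}:=\sum_h\Big[3\rho\big(\|\hat\phi_h\|_{(\Lambda_h+\Gamma_h)^{-1}}+\zeta\big)+\big(\hat Y_h^{1/2}+\eta\big)^2-\big(\hat X_h^{1/2}-\eta\big)_+^2\Big]\le\epsilon.$$
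   - Otherwise, remove every candidate with $|\hat Y_h^{1/2}-\hat X_h^{1/2}|>2\eta$ for some $h$.

If a required set is empty or the outer loop runs out, the output is arbitrary.

## 7 Conclusion

We have determined how the online cost of fine-tuning a linear MDP depends on $\epsilon$ and $\tau$ at each checkpoint size. Two directions remain open.

**Sharper and faster algorithms.** The polynomial factors in Theorems 2 and 4 are not optimized, and neither scheme is computationally efficient.

**General function approximation.** The checkpoint uses linearity both to span the version space and to store a Bellman operator. We do not know which nonlinear classes admit the geometric-mean rate.

## A Technical Results

For $w\in W^H$, define
$$e_h(w)=w_h-\mathcal T_hV_{w_{h+1}},\qquad G_\pi(w)=\sum_h\mathbb E_\pi\,\mathrm{gap}_{w_h}(s_h,a_h)\ge0.$$
We have $\langle\phi_{\pi,h},e_h(w)\rangle=\mathbb E_\pi[Q_{w_h}(s_h,a_h)-r_h-V_{w_{h+1}}(s_{h+1})]$. Summing over $h$ gives
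$$v(w)-V^\pi=G_\pi(w)+\sum_h\langle\phi_{\pi,h},e_h(w)\rangle.\tag{A.1}$$

**Lemma A.1.** *We have $R\le2\sqrt\tau$ and $\tau\le1+d\beta/\epsilon^2$. In particular, $\tau\vee(R/\epsilon)\le T_{\max}/2$.*

*Proof.* Since $\Sigma_h\preceq I\preceq A_h$, we have $T^h_{\mathsf{o2o}}\Sigma_h+A_h\preceq\tau A_h$. Then (3.1) gives $u(\pi)\le\sqrt\tau(\Delta_\pi\vee\epsilon)/24$, which proves the first claim.

For the second, take $T=d\beta/\epsilon^2$ and let $\Sigma$ maximize $\log\det(I+T\Sigma)$ on $\Omega_h$. By first-order optimality, every $\Sigma'\in\Omega_h$ satisfies
$$\mathrm{tr}((I+T\Sigma)^{-1}\Sigma')\le\mathrm{tr}((I+T\Sigma)^{-1}\Sigma)\le d/T.$$
Jensen's inequality now gives (3.1). ∎

All our loops have deterministic caps. The numbers of batches and episodes are therefore bounded by a fixed polynomial in $d,H,\iota,1/\epsilon$. The logarithm of any such quantity is $O(\ell+\log C_0)$. For large $C_0$, this logarithm times $d$ is an arbitrarily small fraction of $\iota$. We use this fact repeatedly.

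Let $\mathcal F$ consist of the functions $V_w$ and $Q_w(\cdot,\bar\pi(\cdot))$. Here $w\in W$, and $\bar\pi$ is greedy for a point of the grid of Algorithm 1 with norm at most $3d^{3/2}H$. There are $e^{O(d\ell)}$ such policies, and they include every possible reference policy.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for all $h$.*

(a) *For all $f\in\mathcal F$, $\|\widehat{\mathcal T}_hf-\mathcal T_hf\|_{A_h}\le\rho/4$. The same bound holds in $\Gamma_h$-norm for the ridge estimates from each run of the exploration procedure.*

(b) *In every batch, the batch mean $\widehat{\mathbb E}Z$ satisfies $|(\widehat{\mathbb E}Z)^{1/2}-(\mathbb EZ)^{1/2}|\le\eta$ for $Z=Q_w(s_h,a_h)$, $V_w(s_h)$ and $g^j_{h,w}(s_h)$, for all $w\in W$ and all $j$. It also holds for the two $[0,1]$-valued functions that Appendix C fixes before the batch.*

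(c) *In every batch of step 3 of Algorithm 2, if (6.2) holds, then $\|\hat\phi_h-\phi_{\pi,h}\|_{\Gamma_h^{-1}}\le\zeta$.*

*Proof.* We take a union bound over events of probability $O(e^{-L})$, where $L=O(d(\ell+\log C_0)+\log(1/\delta))$.

(a) Consider at most $n'$ transitions with regularized covariance $A$. The estimation error is $A^{-1}(\sum_i\phi_i\xi_i-\mathcal T_hf)$, where the $\xi_i$ are $H$-sub-Gaussian martingale differences. For fixed $f$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-e^{-L}$ and for all prefixes,
$$\Big\|\sum_i\phi_i\xi_i\Big\|_{A^{-1}}\le H\sqrt{\log\det A+2L}.$$
Apply this to a $1/(n'+1)$-net of $W$ and to each grid policy. Passing from the net to all of $W$ costs at most $2$. Finally, $\|\mathcal T_hf\|_{A^{-1}}\le2H\sqrt d$.

(b) Condition on the past and put $a=HL/N$. For fixed $Z\in[0,H]$, Bernstein's inequality gives $|\widehat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2a\,\mathbb EZ}+a$. Treating $\mathbb EZ\ge a$ and $\mathbb EZ<a$ separately, the square roots differ by at most $3\sqrt a$. The functions are $2$-Lipschitz in $w$, so using a $1/N$-net costs a further $2\sqrt{2/N}$.

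(c) For a unit vector $x$, the variable $\langle x,\Gamma_h^{-1/2}\phi(s_h,a_h)\rangle$ is bounded by $1$ and has second moment at most $1/T$. Apply Bernstein's inequality on a $1/2$-net of the sphere, and use $N\ge\iota T$. ∎

The next lemma bounds the length of an elimination run. A *hypothesis* is a list of at most $H$ pairs $(y_h,f_h)$, with $y_h\in W$ and $f_h:\mathcal S\to[0,H]$. For a hypothesis, write
$$Y_h(\pi)=\langle\phi_{\pi,h},y_h\rangle,\quad X_h(\pi)=\mathbb E_\pi f_h(s_{h+1}),\quad D_h=Y_h-X_h,\quad S=\sum_h|D_h|.$$

**Lemma A.3.** *Let $T\le T_{\max}$ and $\kappa\ge1$. For $k=1,\dots,K$, consider a hypothesis (marked by superscript $k$), a policy $\pi_k$ and a scale $\sigma_k\ge\kappa/(10dT)$. Suppose that:*

1. *$|Y^k_h(\pi_i)^{1/2}-X^k_h(\pi_i)^{1/2}|\le4\eta$ for all $i<k$ and all $h$;*
2. *$X^k_h(\pi_i)\le\kappa\sigma_i+S^k(\pi_i)$ for all $i<k$ and all $h$;*
3. *$S^k(\pi_k)\ge\sigma_k/5$ for all $k$.*

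*Then $K<H\iota$.*

*Proof.* The choice of $N$ gives $\eta^2\le\sigma_i/(10^5\kappa H^2\iota)$. Fix $i<k$ and let $x=\max_hX^k_h(\pi_i)$. Condition 1 gives $|D^k_h(\pi_i)|\le8\eta\sqrt x+16\eta^2$. Condition 2 then gives
$$x\le\kappa\sigma_i+8H\eta\sqrt x+16H\eta^2\le\kappa\sigma_i+x/2+48H^2\eta^2.$$
Hence $x\le4\kappa\sigma_i$, and
$$|D^k_h(\pi_i)|\le32\eta\sqrt{\kappa\sigma_i}\le\frac{\sigma_i}{H\sqrt{50\iota}}.\tag{A.2}$$

Suppose $K\ge H\iota$. By condition 3, there are a step $h$ and $\iota$ indices $k$ with $|D^k_h(\pi_k)|\ge\sigma_k/(5H)$. Keep only these indices, and set
$$x_k=\phi_{\pi_k,h}/\sigma_k,\qquad z_k=y^k_h-\mu_hf^k_h,\qquad U_k=\frac{I}{450dH^4}+\sum_{i<k}x_ix_i^\top.$$
Then $D^k_h(\pi_i)=\sigma_i\langle x_i,z_k\rangle$ and $\|z_k\|_2\le3H\sqrt d$. By (A.2), $\|z_k\|_{U_k}\le1/(5H)$.

Since $|\langle x_k,z_k\rangle|\ge1/(5H)$, it follows that $\|x_k\|_{U_k^{-1}}\ge1$. So each index at least doubles the determinant. As $\|x_k\|_2\le10dT$, we obtain $2^\iota\le(1+450dH^4\iota(10dT)^2)^d$, which is false for large $C_0$. ∎

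## B Proof of Upper Bound

Throughout Appendices B–D we work on $\mathcal E$.

### B.1 Properties of the Checkpoint

By Lemma A.2(a) and the rounding rule, for all $w\in W$,
$$\|\widehat L^j_h(w)-L^j_h(w)\|_{\Lambda_h}\le\rho,\qquad\|\widetilde L^j_h(w)-L^j_h(w)\|_{\Gamma_h}\le\rho.\tag{B.1}$$

**Lemma B.1.** *We have $w^\star\in\mathcal V$ and $V^\star-R\epsilon\le\underline v\le V^\star$. For all $w\in\mathcal V_j$ and all $\pi$,*
$$G_\pi(w)\le2^j\epsilon+R(\epsilon+\Delta_\pi).$$

*Proof.* Lemma A.2(a) gives $w^\star\in\mathcal V$, so $\underline v\le V^\star$. It also gives $\|e_h(w)\|_{A_h}\le2\rho$ for $w\in\mathcal V$. By (A.1),
$$|v(w)-V^\pi-G_\pi(w)|\le u(\pi)\le(R-1)(\epsilon+\Delta_\pi).$$
Taking $\pi=\pi^\star$ gives $v(w)\ge V^\star-(R-1)\epsilon$, and hence the lower bound on $\underline v$. For $w\in\mathcal V_j$, substituting $v(w)\le V^\star+2^j\epsilon$ gives the last claim. ∎

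**Lemma B.2** (Ensemble lemma). *Suppose $w_h\in P^j_h$ for all $h$. Then for every policy $\pi$ and step $h$,*
$$\mathbb E_\pi\,g^j_{h,w_h}(s_h)\le G_\pi(w)+2^{j+1}d\epsilon+3dR(\epsilon+\Delta_\pi).$$

*Proof.* Fix $(s,a)$, and let $\psi=\phi(s,a)-\phi(s,\bar\pi^j_h(s))$ and $t_i=\langle\psi,\tilde b_i\rangle$. The reference is greedy for $\sum_i\tilde b_i$, so $\sum_it_i\le0$. It follows that $\sum_i|t_i|\le2\sum_i(-t_i)_+$.

Since $\|\psi\|_2\le2$ and $\|\tilde b_i-b_i\|_2\le\epsilon/(6d)$, we have $(-t_i)_+\le\mathrm{gap}_{b_i}(s,a)+\epsilon/(3d)$. Using $w_h\in P^j_h$,
$$g^j_{h,w_h}(s)-\mathrm{gap}_{w_h}(s,a)=\langle\psi,w_h\rangle\le\sum_i|t_i|+\frac\epsilon3\le2\sum_i\mathrm{gap}_{b_i}(s,a)+\epsilon.$$
Now take expectations under $\pi$ at step $h$. Each $b_i$ is the step-$h$ component of some $w'\in\mathcal V_j$. Hence $\mathbb E_\pi\mathrm{gap}_{b_i}(s_h,a_h)\le G_\pi(w')$, which Lemma B.1 bounds. ∎

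### B.2 Completing the Proof

*Proof of Theorem 2.* Lemma C.1 gives (6.2) in every phase. View a candidate as a hypothesis with $f_h=g^j_{h+1,w_{h+1}}$. By (6.1),
$$e_h(w)=\big[w_h-y_h-L^j_h(w_{h+1})\big]+\big[y_h-\mu_hf_h\big].$$
By (B.1) and the candidate constraints, the first bracket has $(\Lambda_h+\Gamma_h)$-norm at most $\sqrt8\rho\le3\rho$. So (A.1) gives
$$\Big|v(w)-V^\pi-G_\pi(w)-\sum_hD_h(\pi)\Big|\le\omega(\pi):=3\rho\sum_h\|\phi_{\pi,h}\|_{(\Lambda_h+\Gamma_h)^{-1}}.\tag{B.2}$$

*Correctness.* Let $j^\star$ be the least $j$ with $V^\star\le v_j$, and let $y^\star_h=\mu_hg^{j^\star}_{h+1,w^\star_{h+1}}$. Then $w^\star\in\mathcal V_{j^\star}$, and $(j^\star,w^\star,y^\star)$ is a candidate by (B.1). It has $X_h=Y_h$ under every policy, so by Lemma A.2(b) it is never removed.

The chosen candidate therefore has $v(w)\ge V^\star$. Its greedy policy $\pi$ has $G_\pi(w)=0$. By (B.2) and Lemma A.2(b,c),
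$$\Delta_\pi\le v(w)-V^\pi\le\omega(\pi)+\sum_hD_h(\pi)\le\mathrm{cert}.$$
Thus a policy returned in any phase is $\epsilon$-optimal.

*Termination.* Consider the first phase with $T\ge\tau\vee(R/\epsilon)$. It exists by Lemma A.1. Inequality (6.2) says that $\mathrm{tr}(\Gamma_h^{-1}\Sigma)\le1/T$ for all $\Sigma\in\Omega_h$, which implies $\Gamma_h\succeq T\Sigma$. Then (3.1) gives $\omega(\pi)\le(\epsilon\vee\Delta_\pi)/16$ for all $\pi$.

Suppose the phase completes $H\iota$ rounds without returning. Let $(j_k,w^k,y^k)$ and $\pi_k$ be the choices in round $k$, and set
$$\sigma_k=\epsilon+v(w^k)-V^{\pi_k}=\epsilon+(v(w^k)-V^\star)+\Delta_{\pi_k}.$$
We check the conditions of Lemma A.3 with $\kappa=9dR$. First, $\sigma_k\ge\epsilon\ge R/T\ge\kappa/(10dT)$. Condition 1 follows from Lemma A.2(b), because candidate $k$ survived every earlier round.

For condition 2, let $i\le k$, so that $V^\star\le v(w^k)\le v(w^i)$. The constraint $v(w^k)\ge v_{j_k-1}$, which applies when $j_k\ge1$, and Lemma B.1 give
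$$2^{j_k}\epsilon\le\epsilon\vee2(v(w^k)-\underline v)\le2(v(w^i)-V^\star)+2R\epsilon\le2R\sigma_i.$$
Lemma B.2 now yields
$$X^k_h(\pi_i)\le G_{\pi_i}(w^k)+7dR\sigma_i.\tag{B.3}$$
By (B.2), $G_{\pi_i}(w^k)\le2\sigma_i+S^k(\pi_i)$. This proves condition 2.

For condition 3, evaluate candidate $k$ at $\pi_k$ and drop the index. Here $G=0$, so (B.3) gives $X_h\le7dR\sigma$. By Lemma A.2(b) and $\sqrt{Y_h}\le\sqrt{X_h}+\sqrt{|D_h|}$,
$$\big(\hat Y_h^{1/2}+\eta\big)^2-\big(\hat X_h^{1/2}-\eta\big)_+^2\le\big(\sqrt{Y_h}+2\eta\big)^2-\big(\sqrt{X_h}-2\eta\big)_+^2\le2|D_h|+8\eta\sqrt{X_h}+8\eta^2.$$
Since $T\ge R/\epsilon$, we have $\eta^2\le\epsilon/(10^6dRH^2)$ and $6H\rho\zeta\le0.006\epsilon$. Using Lemma A.2(c) as well,
$$\epsilon<\mathrm{cert}\le\sigma/16+0.03\sigma+2S.$$
Also, (B.2) gives $\sigma-\epsilon\le\sigma/16+S$. Adding the two inequalities shows that $S\ge\sigma/5$.

All three conditions hold with $K=H\iota$, contradicting Lemma A.3. So the algorithm returns in this phase or earlier.

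A phase uses at most $(H^2\iota^2+H\iota)N$ episodes. Summing over phases gives the first bound of the theorem, and Lemma A.1 gives the second. ∎

## C Online Exploration

The following guarantee is in the spirit of the CoverTraj procedure of Wagenmaker et al. (2022). We derive it from Lemma A.3.

**Lemma C.1.** *For an integer $T\le T_{\max}$, there is a procedure that uses at most $H^2\iota^2N$ episodes and, on $\mathcal E$, achieves (6.2).*

*Proof.* Every transition observed by the procedure is added to its data. The matrices $\Gamma_h$ only grow, so we may treat each target step $m\in[H]$ in turn. For each $m$, we perform at most $\iota$ *searches*.

A search freezes the current $\Gamma_m$, and with it the two functions $q(s,a)=\|\phi(s,a)\|^2_{\Gamma_m^{-1}}$ and $\max_aq(\cdot,a)$. Its hypotheses are indexed by $y\in W^{m-1}$. They have $f_h=V_{y_{h+1}}$ for $0\le h<m-1$, and $f_{m-1}=\max_aq(\cdot,a)$. The value of a hypothesis is $\sigma=f_0(s_1)$. The search repeats the following at most $H\iota$ times.

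1. Choose a surviving hypothesis of largest value. If $\sigma\le1/T$, step $m$ is finished.
2. Collect a batch, acting greedily for $y$ before step $m$ and maximizing $q$ at step $m$. If the batch mean of $q$ is at least $1/(8T)$, start a new search.
3. Otherwise, apply the removal rule of Algorithm 2, with $\hat X_h$ the batch mean of $f_h(s_{h+1})$.

The hypothesis defined backwards by $y_h=\mu_hf_h$ is never removed, and its value is $\max_\pi\mathbb E_\pi q$. So when step $m$ is finished, it satisfies (6.2).

Suppose a search completes $H\iota$ rounds without ending. We apply Lemma A.3 with $\kappa=1$ and the nonincreasing values $\sigma_k>1/T$. Condition 1 holds by the removal rule. Put $X_0=\sigma$. Under any policy $Y_h\le X_{h-1}$, so $X_h\le X_{h-1}+|D_h|$, which gives condition 2.

Under the greedy policy $Y_h=X_{h-1}$, so $\sum_hD_h=\sigma-\mathbb Eq$. Because the search continued, Lemma A.2(b) gives $\mathbb Eq\le1/(2T)\le\sigma/2$. This is condition 3, and we have a contradiction.

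A search that ends in item 2 adds features with $\sum q\ge N/(8T)\ge1$, so it at least doubles $\det\Gamma_m$. Since $\det\Gamma_m\le(1+H^2\iota^2N)^d<2^\iota$, one of the $\iota$ searches finishes step $m$. ∎

## D Fine-Tuning from a Replay Buffer

*Proof of Theorem 4.* By Lemma A.1, we may assume $\bar\tau\le2d\beta/\epsilon^2$. Set
$$j=\min\{J,\lceil\log_2(2\sqrt{\bar\tau})\rceil\},\quad M=30d\epsilon\sqrt{\bar\tau},\quad N'=\lceil10^6d^3H^3\iota M/\epsilon^2\rceil,\quad\eta'=\sqrt{H\iota/N'}.$$
Note that $\eta'\le\sqrt M$. At step $h$, abbreviate $g_w=g^j_{h+1,w_{h+1}}$.

*Pre-training.* Run Algorithm 1. For each $h$, choose parameters $(\hat\theta_h,\hat\mu_h)$ of a valid linear MDP such that
$$\|\hat\theta_h+\hat\mu_hf-\widehat{\mathcal T}_hf\|_{A_h}\le\rho/4\quad\text{for all }f\in\mathcal F.$$
The true parameters qualify. Since $g_w$ is a difference of two members of $\mathcal F$,
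$$\|(\hat\mu_h-\mu_h)g_w\|_{A_h}\le\rho.\tag{D.1}$$

Let $x_1,\dots,x_d$ be a barycentric spanner of
$$K_h=\big\{x\in\mathrm{conv}(\{0\}\cup\phi(\mathcal S\times\mathcal A)):\langle x,\hat\mu_hg_w\rangle\le M\text{ for all }w\in\mathcal V_j\big\}.$$
Each $\langle x_i,\hat\mu_h(\cdot)\rangle$ is a sub-probability measure. Complete it with a dummy state at which $g_w=0$. By the proof of Lemma A.2(b), there is a list of $N'$ states whose average $\hat g_i(w)$ of $g_w$ satisfies
$$\big|\hat g_i(w)^{1/2}-\langle x_i,\hat\mu_hg_w\rangle^{1/2}\big|\le\eta'\quad\text{for all }w\in W^H.\tag{D.2}$$
Store these $dH$ lists. Also store roundings $\tilde x_i$ with $|\langle\tilde x_i-x_i,y\rangle|\le\eta'\sqrt M$ for all $y\in W$.

*Fine-tuning.* Run Lemma C.1 with $T=\bar\tau$, and let $\widetilde{\mathcal T}_h$ be the resulting ridge estimate. Find $w,y\in W^H$ such that, for all $h$ and $i$,
$$\|w_h-y_h-\widehat L^j_h(w_{h+1})\|_{\Lambda_h}\le3\rho,\qquad\|w_h-\widetilde{\mathcal T}_hV_{w_{h+1}}\|_{\Gamma_h}\le\rho,$$
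$$\hat g_i(w)\le4M,\qquad|\langle\tilde x_i,y_h\rangle-\hat g_i(w)|\le4\eta'\sqrt M.$$
Return the policy $\hat\pi$ that is greedy for $w$.

*Feasibility.* Assume $\tau\le\bar\tau$, so that $R\le2\sqrt{\bar\tau}$. Lemma B.1 gives $w^\star\in\mathcal V_j$. The pair $w=w^\star$, $y_h=\hat\mu_hg_{w^\star}$ meets the first two constraints by (B.1), (D.1) and Lemma A.2(a). It meets the other two by (D.2), because $x_i\in K_h$.

*The set $K_h$ contains the relevant directions.* Let $\pi$ be $\epsilon$-optimal and $w\in\mathcal V_j$. Since $2^j\le4\sqrt{\bar\tau}$, Lemmas B.1 and B.2 give $\mathbb E_\pi g_w(s_{h+1})\le28d\epsilon\sqrt{\bar\tau}$. By (D.1), replacing $\mu_h$ with $\hat\mu_h$ adds at most $u(\pi)/2\le2\epsilon\sqrt{\bar\tau}$. Hence $\phi_{\pi,h}\in K_h$. Also, since $g_w\le H$, the set $K_h$ contains $t\phi(s,a)$ for all $(s,a)$, where $t=\min\{1,M/H\}$.

*Accuracy.* Let $(w,y)$ be feasible and put $z=y_h-\hat\mu_hg_w$. From $\hat g_i(w)\le4M$ and (D.2), we get $|\hat g_i(w)-\langle x_i,\hat\mu_hg_w\rangle|\le5\eta'\sqrt M$. Thus $|\langle x_i,z\rangle|\le10\eta'\sqrt M$, and the spanner property gives
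$$|\langle x,z\rangle|\le\xi:=\frac{\epsilon}{100H\sqrt d}\quad\text{for all }x\in K_h.$$

Let $\Sigma_h$ attain (3.1). Taking $x=t\phi(s,a)$ and using $\bar\tau\le2d\beta/\epsilon^2$, we obtain $\|z\|_{\bar\tau\Sigma_h}\le\sqrt{\bar\tau}\,\xi/t\le\rho$. The second constraint and $\Gamma_h\succeq\bar\tau\Sigma_h$ give $\|e_h(w)\|_{\bar\tau\Sigma_h}\le2\rho$. Moreover,
$$e_h(w)-z=\big[w_h-y_h-\widehat L^j_h(w_{h+1})\big]+(\widehat L^j_h-L^j_h)(w_{h+1})+(\hat\mu_h-\mu_h)g_w,$$
which has $\Lambda_h$-norm at most $6\rho$. So $\|e_h(w)-z\|_{\Lambda_h+\bar\tau\Sigma_h}\le7\rho$. By (3.1), every $\epsilon$-optimal $\pi$ satisfies
$$\sum_h|\langle\phi_{\pi,h},e_h(w)\rangle|\le H\big(7\rho\epsilon/\sqrt\beta+\xi\big)\le\epsilon/4.\tag{D.3}$$

Applying (A.1) to $\hat\pi$ and $\pi^\star$ gives $\Delta_{\hat\pi}\le\sum_h\langle\phi_{\hat\pi,h}-\phi_{\pi^\star,h},e_h(w)\rangle$. Suppose $\Delta_{\hat\pi}>\epsilon$. Let $\pi'$ play $\hat\pi$ with probability $\epsilon/\Delta_{\hat\pi}$, and $\pi^\star$ otherwise. Then $\Delta_{\pi'}=\epsilon$, and (D.3) gives
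$$\epsilon\le\sum_h\langle\phi_{\pi',h}-\phi_{\pi^\star,h},e_h(w)\rangle\le\epsilon/2,$$
a contradiction. ∎

## E Lower Bounds

### E.1 A Common Construction

The transitions will hide a table of signs $z=(z_{i,t})$, with $i\in[m]$ and $t\in\mathcal I$. The rewards determine which column $t$ matters, and the logs reveal nothing about $t$.

Let $k\ge3$, $d=2m+k+4$ and $H=3$. The coordinates are named $\mathsf{start}$, $\mathsf{probe}$, $\mathsf{idle}$, $\mathsf{base}$ and $(i,a)\in[m]\times\{\pm1\}$. They are followed by a block $\mathbb R^k$.

- **Step 1.** The only action has feature $e_{\mathsf{start}}$ and reward $0$. It leads to a uniformly random context $i\in[m]$.
- **Step 2.** Action $a=\pm1$ has feature $e_{(i,a)}$ and reward $1$. It leads to a state in a set $\mathcal X$, with law $P_{i,a}$. The probe action has feature $e_{\mathsf{probe}}$ and reward $0$, and leads to a probe state.
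- **Step 3.** The idle action has feature $e_{\mathsf{idle}}$ and reward $0$. Each other action is labeled by a vector $\psi\in\mathbb R^k$ with $\|\psi\|_2\le1$. It has feature $(e_{\mathsf{base}}+\psi)/2$ and reward $1/2+\langle\psi,\vartheta_t\rangle$, where $\|\vartheta_t\|_2\le\sqrt k/2$. At the probe state, the labels are $0$ and $\pm e_l/\sqrt k$ for $l\in[k]$.

All step-3 actions lead to an absorbing sink, whose only action is idle. Rewards are deterministic, and action sets are padded with duplicates.

This is a linear MDP whose parameters do not depend on $h$. The vector $\theta$ equals $1$ on $\mathsf{base}$ and each $(i,a)$, equals $2\vartheta_t$ on the block, and is $0$ elsewhere. The measure $\mu$ is twice the point mass at the sink on $\mathsf{base}$, is zero on the block, and is the stated transition law on the other coordinates. The norm bounds hold because $2m+1+k\le d$ and $2m+7\le d$.

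In each family, every state of $\mathcal X$ offers reward at least $1/4$. So probing loses at least $1/4$ in optimal $Q$-value. By (A.1) with $w=w^\star$, $\Delta_\pi$ is the expected sum of such losses.

The logging policy is uniform over the three step-2 actions. It idles on $\mathcal X$ and plays $\psi=0$ at the probe state. The law of the data therefore does not depend on $t$.

**Lemma E.1.** *Let $\bar\psi_\pi$ be the mean label played by $\pi$, counting idle as $0$. Suppose $\|\bar\psi_\pi\|_2\le r(\epsilon\vee\Delta_\pi)$ for all $\pi$. Then $\tau\le1+2\beta k^2r^2$ with probability at least $0.99$.*

*Proof.* By Chernoff bounds, with this probability each $(i,a)$ is logged at least $n_0/(6m)$ times, and the probe at least $n_0/6$ times. Then $\|\phi_{\pi,h}\|^2_{A_h^{-1}}\le12/n_0\le\epsilon^2/\beta$ for $h=1,2$.

At step 3, explore by probing and choosing a nonzero label uniformly. The covariance $\Sigma$ of this policy is block diagonal and equals $I/(4k^2)$ on the block. Hence
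$$\|\phi_{\pi,3}\|^2_{(T\Sigma+A_3)^{-1}}\le9/n_0+k^2\|\bar\psi_\pi\|_2^2/T,$$
and $T=2\beta k^2r^2$ satisfies (3.1). ∎

**Lemma E.2.** *Let $\epsilon\le1/80$. Suppose the laws $P_{i,a}$ depend only on $z$, and that:*

1. *a fixed bijection of $\mathcal X$ maps $P_{i,+1}$ to $P_{i,-1}$;*
2. *$\mathrm{KL}(P_{i,+1}\,\|\,\mathrm{unif})\le I_0$ bits;*
3. *$Q^\star_2(i,z_{i,t})-Q^\star_2(i,-z_{i,t})=20\epsilon$;*
4. *some prior on the allowed tables has entropy at least $\frac{15}{16}m|\mathcal I|$ bits.*

*Then every scheme that solves the family has $B+I_0T\ge m|\mathcal I|/8$.*

*Proof.* Draw $z$ from the prior. Given $z$, draw $T$ independent pairs $(i,x)$, with $i$ uniform and $x\sim P_{i,+1}$. Let $O$ consist of these pairs, the checkpoint, and all the scheme's random bits. The mutual information between $z$ and $O$ is at most $B+I_0T$.

By condition 1, $O$ suffices to simulate the fine-tuner for any $t$. The simulation has the correct law, because the law of the checkpoint does not depend on $t$. For each $(i,t)$, guess $z_{i,t}$ by sampling the returned policy's action in context $i$, and guess $+1$ if it probes.

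By condition 3, an $\epsilon$-optimal policy errs with probability at most $1/20$, averaged over contexts. So the error probability averaged over $(i,t)$ is at most $1/5+1/20=1/4$. Let $h_2$ be the binary entropy. Fano's inequality and concavity bound the conditional entropy of $z$ given $O$ by $h_2(1/4)\,m|\mathcal I|$. Finally, $15/16-h_2(1/4)>1/8$. ∎

### E.2 Proof of Theorem 1

Choose $k\in\{3\lambda,3\lambda+1\}$ with $d-k$ even, so that $m\ge d/4$. Put $\tilde\epsilon=1000k^{7/2}\epsilon$ and fix $p\in[4\tilde\epsilon,1]$. Let $2^{k_1}$ and $2^{k_2}$ be the largest powers of two not exceeding $1/p$ and $p^2/\tilde\epsilon^2$, respectively. Then $2^{k_2}\ge16$ and $k_1+k_2+2\le k$. Set
$$\mathcal I=\{0,1\}^{k_1}\times\{0,1\}^{k_2},\qquad\mathcal X=\mathcal I\times\{\pm1\}.$$
For $t=(g^\star,x^\star)$, let $\vartheta_t=\frac12(1,g^\star,x^\star,0,\dots,0)$.

*Actions.* Put $\alpha=1/(16k^3)$. State $(g,x,b)$ has the label $0$. For each $q\in\{0,\dots,k_2\}$, it also has a label $\psi$ with
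$$\langle\psi,\vartheta_t\rangle=\alpha\Big[2q\langle x,x^\star\rangle-q^2+1+\tfrac b4(-1)^q-2k^2\,\mathrm{dist}(g,g^\star)\Big],$$
where $\mathrm{dist}$ is the Hamming distance. The bracket is affine in $(g^\star,x^\star)$, and the absolute values of its coefficients sum to at most $8k^3$. So $\psi$ can be chosen independently of $t$ with $\|\psi\|_1\le1$, and the rewards lie in $[0,1]$.

Write $\nu=\langle x,x^\star\rangle$, so that $2q\nu-q^2=\nu^2-(\nu-q)^2$. If $g\ne g^\star$, the bracket is at most $-1$. If $g=g^\star$, it is maximized at $q=\nu$, where it is positive. Therefore
$$V_3^\star(g,x,b)=\tfrac12+\alpha\,\mathbf 1\{g=g^\star\}\big(\nu^2+1+\tfrac b4(-1)^\nu\big).$$

*Transitions.* Under $P_{i,a}$, the pair $(g,x)$ is uniform and $\mathbb E[b\mid g,x]=a\,F_{i,g}(x)$, where
$$F_{i,g}(x)=\gamma\sum_{x'}z_{i,(g,x')}(-1)^{\langle x,x'\rangle},\qquad\gamma=640k^32^{k_1}\epsilon.$$
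We allow only tables for which $|F_{i,g}|\le1$ everywhere.

We have $\gamma^22^{k_2}\le1/(2k)$. By Hoeffding's inequality, uniform signs violate the restriction on a given block $(i,g)$ with probability at most $2^{k_2+1}e^{-k}\le1/2$. The uniform prior on allowed tables thus loses at most one bit per block of $2^{k_2}\ge16$ signs. This is condition 4 of Lemma E.2.

Flipping $b$ gives condition 1, and condition 2 holds with $I_0=1$. By orthogonality of the characters, the part of $Q^\star_2(i,a)$ that depends on $a$ is
$$2^{-k_1}\frac\alpha4\,a\,\mathbb E_x\big[F_{i,g^\star}(x)(-1)^{\langle x,x^\star\rangle}\big]=10\epsilon\,a\,z_{i,t}.$$
This is condition 3. Since $|\mathcal I|\ge p/(4\tilde\epsilon^2)$, Lemma E.2 gives
$$B+T\ge c\,dp/(k^7\epsilon^2).\tag{E.1}$$

*Coverage.* A nonzero label is played in only three situations:

- after probing, which loses at least $1/4$;
- when $g\ne g^\star$, which loses at least $\alpha$;
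- when $g=g^\star$, which has probability at most $2p$.

Hence $\|\bar\psi_\pi\|_2\le2p+\Delta_\pi/\alpha\le(3p/\epsilon)(\epsilon\vee\Delta_\pi)$. Lemma E.1 gives $\tau\le19\beta k^2p^2/\epsilon^2$.

Take $p=(\epsilon/k)\sqrt{\bar\tau/(19\beta)}$, which lies in $[4\tilde\epsilon,1]$ by the assumed range of $\bar\tau$. Substituting into (E.1) proves the theorem. ∎

### E.3 Proof of Theorem 3

Take $m=\lfloor d/4\rfloor$ and $k=d-2m-4\ge d/4$. Let $\mathcal I=[k]$, $\mathcal X=\{\pm1\}^k$ and $\vartheta_t=(\sqrt k/4)e_t$. State $x$ has the single label $x/\sqrt k$, with reward $1/2+x_t/4$. Under $P_{i,a}$, the coordinates $x_l$ are independent with means $40\epsilon\,a\,z_{i,l}$.

With $z$ uniform, Lemma E.2 applies with the bijection $x\mapsto-x$ and $I_0=k(40\epsilon)^2$. It gives $B+1600k\epsilon^2T\ge mk/8$, which is the claimed tradeoff.

The mean of $x/\sqrt k$ under any $P_{i,a}$ has norm $40\epsilon$. Idling and probing each lose at least $1/4$, so $\|\bar\psi_\pi\|_2\le40\epsilon+4\Delta_\pi$. Lemma E.1 with $r=44$ gives the bound on $\tau$. ∎

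### E.4 Proof of Proposition 5

Use the family of Section E.2 with $p=1$ and $n_0=\lceil Cd\log d/\epsilon^2\rceil$. Each logged episode takes $O(\log(d/\epsilon))$ bits. The lower bound is (E.1).

A learner reads $\vartheta_t$ with $k$ probing episodes, and then knows $V^\star_3$. If it has the data, it averages $V^\star_3$ over the logged successors of each $(i,a)$. By Hoeffding's inequality, all these averages are within $5\epsilon$ of their means with probability at least $4/5$, which identifies an optimal policy. A learner without the data can first collect it, using $n_0$ episodes. ∎

### E.5 Unrestricted Checkpoints

Finally, we check that the last row of the table in Section 1.1 cannot be improved. Take $k=3$, $p\in[20\epsilon,1]$ and Bernoulli rewards at step 3. Let both step-2 actions lead, with probability $p$, to a state with labels $\pm e_1/\sqrt k$, and otherwise to a state with label $0$. Set $\vartheta_t=t\sqrt k(5\epsilon/p)e_1$ for $t=\pm1$.

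Here $\|\bar\psi_\pi\|_2\le p+4\Delta_\pi$, so Lemma E.1 gives $\tau\le\bar\tau:=C\beta p^2/\epsilon^2$. An $\epsilon$-optimal policy plays the correct sign with probability greater than $1/2$, and so identifies $t$. The logs carry no information about $t$, and each online episode contributes KL divergence $O(\epsilon^2/p^2)$. By Pinsker's inequality, $T\ge c\bar\tau/\beta$ for every $B$. ∎
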